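# Corrected PhiBE: Exact Recovery of Degenerate Controlled Diffusions at a Small Fixed Time Step under Hörmander's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time reinforcement learning (CTRL), an unknown controlled diffusion is observed only at intervals $\Delta t$. The Optimal-PhiBE of Zhu, Zhang and Zhang replaces its drift and diffusion matrix by two conditional moments of the observed increment, at the price of a discretization error. We show that this error can be removed for a broad class of nonlinear systems with degenerate noise. We assume that the coefficients and finitely many of their derivatives are bounded, that they are polynomial in the action, and that noise and action together satisfy a uniform Hörmander condition. For every $\Delta t$ below a threshold, the two moments then determine the dynamics exactly, and hence the optimal value and policies. The inverse map is Lipschitz from $C^2$ to $L^\infty$, and an iterative correction converges geometrically from any initial model in the class.

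For periodic coefficients of smoothness $p$ in dimension $d$, we estimate the dynamics from $n$ independent, uniformly started transitions with error $O\big((\log n/(n\Delta t))^{p/(2p+d+4)}\big)$. At fixed $\Delta t$ this rate is minimax when $d\ge2$ and the class contains Brownian motion. For confining drifts of linear growth, including kinetic Langevin dynamics, we prove uniqueness from the full transition kernel at small $\Delta t$. The thresholds are not explicit, and the method is model-based.

## 1. Introduction

Reinforcement learning is often applied to physical systems that move continuously but are measured at discrete times. In many of them, randomness and actuation enter through only a few coordinates:

- In mechanics, forces act on velocities, and positions follow.
- In driving, steering and steering errors act on the heading.
- In drug delivery, a dose enters one compartment and reaches the others by transport.

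Such systems are naturally modelled by diffusions with a singular diffusion matrix.

There are two standard ways to learn a controller from the measurements. One treats the sampled system as a Markov decision process, which introduces a discretization error. The other estimates the continuous-time dynamics, which may fail because different dynamics can have the same sampled transitions.

Zhu, Zhang and Zhang [1] proposed a third way, Optimal-PhiBE, which inserts conditional moments of the increments into the Hamilton–Jacobi–Bellman (HJB) equation. Its discretization error does not decrease with the amount of data. They observed, however, that the error in the policy vanishes for the undiscounted scalar linear-quadratic regulator (LQR). This leads to a question: *for a nonlinear system with degenerate noise, has sampling really destroyed information, or do the PhiBE coefficients still contain the exact control problem?*

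We show that they contain it under Hörmander's bracket condition, for sufficiently regular dynamics and a small fixed step. The reason is as follows. Sampling hides perturbations that oscillate in phase with the sampling times. To stay in phase, a perturbation needs some function of the state that keeps time. The bracket condition excludes such a clock: under slowly randomized actions, delaying a trajectory by a fraction of one step barely changes the law of its endpoint, even in total variation. We turn this fact into an approximate inverse of the PhiBE map.

### 1.1. Related Work

#### 1.1.1. Discretization error in CTRL

PhiBE was introduced for policy evaluation in [2] and extended to control in [1]. Higher-order versions [1, 2, 3] lower the error to a higher power of $\Delta t$. The recent guarantees for uniformly elliptic dynamics [4] and for discounted LQR [5] balance a discretization term against a statistical term. For systems known to be linear, the discretization term can be avoided at a suitable fixed step [6]. Our statistical bound has no discretization term and needs neither linearity nor ellipticity.

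#### 1.1.2. Identification at a fixed sampling interval

Hansen and Scheinkman [7] identified reversible diffusions from one transition operator. They also used the fact that a generator commutes with its transition operator, and identity (A.4) below is a quantitative version of that idea. Gobet, Hoffmann and Reiß [8] found the minimax rates for scalar elliptic diffusions. Nickl [9] proved stability and consistency for a multidimensional reversible elliptic model. Related inverse problems for parabolic equations with final data appear in [10].

For deterministic systems, [11] gives a sampling theorem under assumptions on Koopman-invariant subspaces. Inference for hypoelliptic diffusions is mostly parametric, with $\Delta t\to0$; see [12]. We know of no published nonparametric stability estimate or minimax rate at a fixed step under a general Hörmander condition.

#### 1.1.3. Bracket conditions and regularity of laws

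Our condition combines those of Hörmander [13] and of Sussmann and Jurdjevic [14]. The proof of Lemma A.1 adapts Bismut's nondegeneracy argument [15] and the regularization method of Bally, Caramellino and Poly [16]. The new step is to use delayed, randomly controlled trajectories to invert the PhiBE map.

### 1.2. Contributions

All the results concern dynamics that are polynomial in the action, have bounded derivatives up to a finite order, and satisfy the bracket condition. They hold for $\Delta t$ below a threshold.

- For bounded coefficients, the first-order PhiBE coefficients determine the drift and the diffusion matrix with Lipschitz stability. A correction iteration recovers both (Theorem 3.3). The constants do not depend on any lower bound for the noise.
- For confining drifts of linear growth, the transition kernel determines the dynamics (Theorem 4.1).
- For periodic coefficients and independent, uniformly started transitions, we obtain a rate whose exponent does not depend on the number of brackets (Theorem 5.2). For $d\ge2$, this rate is already the best possible for Brownian motion with an unknown drift (Theorem 5.3).

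The thresholds come from a compactness argument. The algorithm projects onto a nonconvex class, and we make no claim about its computational cost.

### 1.3. Organization

Section 2 gives the setting and examples of non-identifiability. Section 3 constructs and analyzes the correction. Section 4 treats confining dynamics, and Section 5 treats finite data. The proofs are in Appendix A.

## 2. The Problem Setting and Obstructions to Identification

### 2.1. Classical Optimal Control Setting

Let $\mathcal A=[-1,1]^m$, where $m=0$ means that there is no control. The state $s_t\in\mathbb R^d$ solves
$$ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,$$
with $B$ a Brownian motion in $\mathbb R^{d'}$. A *model* is the pair $\theta=(b,\Sigma)$, where $\Sigma=\sigma\sigma^\top$. For any pair $v=(v_b,v_\Sigma)$ consisting of a vector field and a symmetric matrix field, put
$$\mathcal L_v=v_b(s,a)\cdot\nabla+\tfrac12v_\Sigma(s,a):\nabla^2 .$$
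Given a reward $r$ and a discount $\beta>0$, the optimal value $V^*(s)=\sup\mathbb E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt$ is the viscosity solution of
$$\beta V^*=\sup_{a\in\mathcal A}\{r+\mathcal L_\theta V^*\}. \tag{2.1}$$

We use Euclidean norms for all arrays and write $\langle y\rangle=1+|y|$. The norm $\|v\|$ is the supremum over $(s,a)$, and $\|v\|_{C^2}$ also includes the first two derivatives in $s$.

Fix integers $k,q\ge0$ and $p\ge q+5$, and numbers $M,\lambda>0$. A constant is *structural* if it depends only on these and on $d,d',m$.

**Assumption 1.** The functions $b$ and $\sigma$ are polynomials of degree at most $k$ in $a$. For $a\in\mathcal A$, their weak $s$-derivatives of orders $1,\dots,p$ are bounded by $M$, and $|\sigma|\le M$.

We call such a model *regular*. Control-affine systems correspond to $k=1$.

Let $X_j^a=\sigma_j(\cdot,a)$, $1\le j\le d'$, be the columns of $\sigma$. Let $X_0^a=b(\cdot,a)-\frac12\sum_{j\ge1}(\nabla X_j^a)X_j^a$ be the Stratonovich drift. With $a,a'$ ranging over $\mathcal A$, define
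$$\mathcal V_0=\{X_j^a:j\ge1\}\cup\{X_0^a-X_0^{a'}\},\qquad \mathcal V_{i+1}=\mathcal V_i\cup\{[X_j^a,Y]:j\ge0,\ Y\in\mathcal V_i\}.$$

**Assumption 2 (at a point $x$).** For every $\xi\in\mathbb R^d$, $\ \sup_{Y\in\mathcal V_q}|\xi\cdot Y(x)|\ge\lambda|\xi|$.

Without control, this is the parabolic Hörmander condition. Without noise, it is the strong accessibility condition. Let $\Theta$ be the class of regular models with $|b|\le M$. Let $\Theta_H\subset\Theta$ consist of those that also satisfy Assumption 2 at every point.

For suitable $M$ and $\lambda$, the following models belong to $\Theta_H$ with $q=2$.

- The vehicle $b=(\cos s_3,\sin s_3,a)$, $\sigma=\varsigma(0,0,1)^\top$. The constants are uniform over $\varsigma\in[0,1]$.
- The system $b=(2+a,\,0,\,\sin(s_1+s_2))$, $\sigma=(0,1,0)^\top$. Here neither the noise nor the control generates all directions alone.

### 2.2. Continuous-time Reinforcement Learning Setting

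Write $h=\Delta t$. Let $\rho_t(\cdot\,|s,a)$ be the law of $s_t$ when $s_0=s$ and the action is held at $a$. The learner does not know $\theta$ and observes only transitions drawn from $\rho_h$. The instantaneous reward is observed without any time discretization, so we treat $r$ as known. Sections 3 and 4 assume unlimited data.

### 2.3. Examples of Non-identifiability

**A clock.** Take $\sigma=(0,1)^\top$ and the two drifts
$$b=(1,a),\qquad \tilde b=\big(1,\ a+\varepsilon\sin(2\pi s_1/h)\big),\qquad \varepsilon=(h/2\pi)^p .$$
For all $h\le1$, both models lie in one class $\Theta$. They have the same $\rho_h$, because the sine integrates to zero over one step. For $r=s_2$, their optimal values at the origin differ by $\varepsilon\beta^{-1}\int_0^\infty e^{-\beta t}\sin(2\pi t/h)\,dt>0$. The brackets miss just one direction.

**Unrestricted dependence on the action.** Take $d=m=1$ and $\sigma=0$. The drifts
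$$b=2+a,\qquad \tilde b=\frac{2+a}{1+\varepsilon\sin\big(2\pi s/((2+a)h)\big)}$$
both cross every interval of length $(2+a)h$ in time $h$, so they have the same $\rho_h$. Assumption 2 holds for $b$, but $\tilde b$ is not polynomial in $a$.

**A large step.** This example is essentially the one in [1]. Let $d=m=2$, let $\sigma=I$, and let $\mathcal J$ be rotation by a right angle. The drifts $a-s$ and $(I+2\pi\mathcal J/h)(a-s)$ give the same $\rho_h$. Thus the step in Theorem 4.1 must be small in terms of $M$.

## 3. Corrected PhiBE

### 3.1. Review of Optimal-PhiBE

The first-order Optimal-PhiBE of [1] is equation (2.1) with $\theta$ replaced by
$$F(\theta)(s,a)=\frac1h\int\big(s'-s,\ (s'-s)(s'-s)^\top\big)\,\rho_h(ds'|s,a).$$
The property of $F$ that we use is that it is exact on quadratic functions. Let $P_t$ be the transition operator at a fixed action, and let $\phi_x(y)=\big(y-x,\ (y-x)(y-x)^\top\big)$. Then
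$$\mathcal L_v\phi_x(y)=\big(v_b,\ v_\Sigma+v_b(y-x)^\top+(y-x)v_b^\top\big),\qquad P_h\phi_x-\phi_x=h\,\mathcal L_{F(\theta)}\phi_x . \tag{3.1}$$
In particular, $\mathcal L_v\phi_x$ equals $v$ at $y=x$.

### 3.2. The Correction Operator

Fix a regular model $\theta$ and a horizon $T\in[h,1]$, and put $N=\lfloor T/h\rfloor$. Let $W$ be an $m$-dimensional Brownian motion independent of $B$. For $x\in\mathbb R^d$, $z\in\mathcal A$ and a delay $\tau\in[0,h]$, consider the rollout
$$z_j=z+W_{jh},\qquad a_j=\tanh z_j,\qquad S_0\sim\rho_\tau(\cdot\,|x,a_0),\qquad S_{j+1}\sim\rho_h(\cdot\,|S_j,a_j),$$
where $\tanh$ acts on each coordinate. The rollout is simulated in the model $\theta$ and uses no data. Write $\mathbb E^\tau_{x,z}$ for its expectation, and put
$$\mathcal E_{x,z}=\frac1h\int_0^h\mathbb E^\tau_{x,z}\,d\tau-\mathbb E^0_{x,z}.$$

For a bounded function $v(z)$, let $\Pi v$ be the polynomial of degree at most $2k$ that minimizes $\int_{\mathcal A}|(\Pi v)(\tanh z)-v(z)|^2dz$. The operator $\Pi$ has a bounded kernel $\Pi(a,z)$, polynomial in $a$.

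**Definition 3.1.** For a pair $e=(e_b,e_\Sigma)$, the *correction* of $e$ at the model $\theta$ is
$$\mathcal R_\theta e(x,\cdot)=\Pi\Big[z\mapsto e(x,\tanh z)+h\sum_{j=0}^{N-1}\mathcal E_{x,z}\big(\mathcal L_\theta\mathcal L_e\phi_x\big)(S_j,a_j)\Big].$$

### 3.3. Error Analysis of Corrected PhiBE

#### 3.3.1. Recovery of the dynamics

The central estimate says that $\mathcal R_\theta$ inverts differences of $F$ up to a small *relative* error. The two models need not be close.

**Theorem 3.2.** Let $\eta>0$ and $\nu\ge0$. There are $0<h_0\le T\le1$, depending only on $\eta$, $\nu$ and the structural constants, such that the following holds for $h\le h_0$. Let $\theta,\tilde\theta$ be regular models with $|b(x,\cdot)|\le M$ and $|\tilde b(x,\cdot)|\le M$ at a point $x$, and let $\theta$ satisfy Assumption 2 at $x$. Put $u=\tilde\theta-\theta$ and $e=F(\tilde\theta)-F(\theta)$. Then
$$\sup_{a}|u(x,a)-\mathcal R_\theta e(x,a)|\le\eta\,\sup_{y,a}\frac{|u(y,a)|}{\langle y-x\rangle^\nu}.$$

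Our main result follows from it.

**Theorem 3.3.** Take $T$ and $h_0$ from Theorem 3.2 with $\eta=1/8$ and $\nu=0$. Let $h\le h_0$ and $\theta_*\in\Theta_H$.

(a) There is a structural constant $C$ such that, for every $\tilde\theta\in\Theta$,
$$\|\tilde\theta-\theta_*\|\le C\,\|F(\tilde\theta)-F(\theta_*)\|_{C^2}.$$
In particular, $\theta_*$ is the only model in $\Theta$ with its PhiBE coefficients.

(b) Start from any $\theta_0\in\Theta_H$. Let $\theta_{j+1}$ be a nearest point of $\Theta_H$, in the norm $\|\cdot\|$, to
$$\theta_j+\mathcal R_{\theta_j}\big(F(\theta_*)-F(\theta_j)\big).$$
Then $\|\theta_j-\theta_*\|\le4^{-j}\|\theta_0-\theta_*\|$.

We call equation (2.1) with coefficients $\theta_j$ the *$j$-th corrected PhiBE*. It uses the same information as first-order Optimal-PhiBE, and the limit of its coefficients gives the true HJB equation. The required smoothness does not grow with $j$.

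**Remark 3.4.** Suppose that the noise alone supplies the bracket condition for each fixed action, with uniform constants. Then part (a) applies to each action separately, with $m=0$. In that case the action set, and the dependence on the action, may be arbitrary.

#### 3.3.2. Approximation of the optimal value and policy

A standard coupling converts model error into control error. For $\delta\in(0,1]$, let $V_\delta^*$ be the optimal value among controls updated only at multiples of $\delta$. The deployment step $\delta$ is unrelated to $h$, and $V^*_\delta\to V^*$ as $\delta\to0$ [17, Chapter 3].

**Proposition 3.5.** There is a structural constant $\beta_0$ with the following property. Let $r$ be bounded, continuous and uniformly Lipschitz in $s$. Let $\gamma\in(0,1]$ satisfy $\gamma\beta_0<\beta$. Let $\theta,\tilde\theta\in\Theta$ and $\varepsilon=\|\tilde\theta-\theta\|$. Let $\tilde\pi_\delta$ be an optimal feedback for $\tilde\theta$ with update step $\delta$, and let $V^{\tilde\pi_\delta}$ be its value under $\theta$. Then
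$$\|\tilde V^*-V^*\|\le C\varepsilon^{\gamma/2},\qquad \|V_\delta^*-V^{\tilde\pi_\delta}\|\le C\varepsilon^{\gamma/2}\delta^{\gamma/2-1},$$
where $C$ also depends on $r,\beta,\gamma$.

In the setting of Theorem 3.3, and for any $\beta>0$, the corrected values therefore converge geometrically to $V^*$. Data at one fixed step yield policies that are arbitrarily close to optimal in continuous time.

## 4. Confining Dynamics

Mechanical models have unbounded drifts. If the drift is confining, the full kernel still determines the model.

**Theorem 4.1.** Let $\theta$ be regular with $|b(0,\cdot)|\le M$, and suppose that $\mathcal V_q$ spans $\mathbb R^d$ at every point. Suppose also that, for a positive definite matrix $\Lambda$ and constants $c_0,C_0>0$,
$$b(y,a)\cdot\Lambda y\le C_0-c_0|y|^2\qquad\text{for all }y,a. \tag{4.1}$$
Then there is $h_0>0$, depending on $\theta$ and the structural constants, such that the following holds for every $h\le h_0$. Any regular model $\tilde\theta$ with $|\tilde b(0,\cdot)|\le M$ and $\tilde\rho_h=\rho_h$ equals $\theta$.

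An example is the controlled kinetic Langevin equation
$$dx=v\,dt,\qquad dv=\big(-x-\gamma_0v+f(x,v)+G(x,v)a\big)dt+\sigma_0(x,v)\,dB.$$
Here $\gamma_0>0$, the functions $f,G,\sigma_0$ and their derivatives are bounded, and $\sigma_0$ is invertible. The brackets span with $q=1$. Condition (4.1) holds because the linear part of the drift is stable. The competing model $\tilde\theta$ need not have Langevin form, be confining, or satisfy a bracket condition.

## 5. A Finite-sample Algorithm

Let $\Theta_H^{\rm per}$ consist of the models in $\Theta_H$ whose $b$ and $\sigma$ are $\mathbb Z^d$-periodic. We observe $n\ge2$ independent transitions. The pair $(s^i,a^i)$ has the uniform law $\mu$ on $[0,1)^d\times\mathcal A$. The next state $s^i+\Delta^i\in\mathbb R^d$ has law $\rho_h(\cdot\,|s^i,a^i)$ under $\theta_*$. Then
$$Y^i=h^{-1}\big(\Delta^i,\ \Delta^i(\Delta^i)^\top\big)$$
has conditional mean $F(\theta_*)(s^i,a^i)$.

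Fix a smooth kernel $K$ supported in $\{|s|<1/2\}$, with integral one and vanishing moments of orders $1,\dots,p-1$. Put $K_\ell=\ell^{-d}K(\cdot/\ell)$. After convolution in $s$ with $K_\ell$, the correction becomes an expectation under $\mu$.

**Lemma 5.1.** Let $\theta\in\Theta_H^{\rm per}$ and $\ell\le1$. There are matrix-valued weights $w^\theta_{s,a}$ such that, for every periodic $e$ with $\|e\|_{C^2}<\infty$,
$$(K_\ell*\mathcal R_\theta e)(s,a)=\int w^\theta_{s,a}\,e\,d\mu .$$
For a structural constant $C$, they satisfy
$$|w^\theta_{s,a}|\le C\ell^{-d-2},\qquad \int|w^\theta_{s,a}|^2d\mu\le C\ell^{-d-4},\qquad |\nabla_{s,a}w^\theta_{s,a}|\le C\ell^{-d-3}.$$

**Algorithm 1 (Corrected PhiBE).**

1. Set $J=\lfloor\log_2n\rfloor$ and $\ell=(\log n/(nh))^{1/(2p+d+4)}$. Choose any $\theta_0\in\Theta_H^{\rm per}$.
2. For $j=0,\dots,J-1$, take a fresh batch $I_j$ of $2^j$ transitions and form
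$$v_j(s,a)=\theta_j(s,a)+2^{-j}\sum_{i\in I_j}w^{\theta_j}_{s,a}(s^i,a^i)\big[Y^i-F(\theta_j)(s^i,a^i)\big].$$
Let $\theta_{j+1}$ be a measurably chosen nearest point to $v_j$ in the compact set $\Theta_H^{\rm per}$.
3. Return $\theta_J$, and solve the control problem for this model.

**Theorem 5.2.** Take $T$ and $h_0$ from Theorem 3.2 with $\eta=1/(8\|K\|_{L^1})$ and $\nu=0$. If $\log n/n\le h\le h_0$, then
$$\sup_{\theta_*\in\Theta_H^{\rm per}}\mathbb E\|\theta_J-\theta_*\|\le C\Big(\frac{\log n}{nh}\Big)^{p/(2p+d+4)},$$
where $C$ depends only on $K$ and the structural constants.

**Theorem 5.3.** Let $d'\ge d\ge2$, $M\ge\sqrt d$ and $\lambda\le d^{-1/2}$, so that $\Theta_H^{\rm per}$ contains standard Brownian motion. Fix $h\le1$. There is $c>0$ such that, for all large $n$ and every estimator $\check\theta$,
$$\sup_{\theta_*\in\Theta_H^{\rm per}}\mathbb E\|\check\theta-\theta_*\|\ge c\,(\log n/n)^{p/(2p+d+4)}.$$

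The lower bound uses only models with $\Sigma=I$. Admitting unknown and degenerate noise therefore leaves the minimax rate in $n$ unchanged. We do not claim that the dependence on $h$, or the resulting rate for the value function, is sharp.

## Appendix A. Proofs

We use the following standard facts about regular models on bounded time intervals [17, Chapter 2], [18, Chapter 4]. The first two derivatives of $s_t$ in $s_0$ have all moments bounded, uniformly in $s_0$. If $|b(0,\cdot)|\le M$, then $\mathbb E\langle s_t\rangle^\varrho\le C_\varrho\langle s_0\rangle^\varrho$ for all $\varrho\ge0$. If $\chi\in C^2$ has derivatives of polynomial growth, then so does $P_t\chi$, and
$$\partial_tP_t\chi=\mathcal L_\theta P_t\chi=P_t\mathcal L_\theta\chi. \tag{A.1}$$
For two models, Itô's formula applied to $\tilde P_{h-t}\chi(s_t)$ gives
$$(\tilde P_h-P_h)\chi=\int_0^hP_t\,\mathcal L_{\tilde\theta-\theta}\,\tilde P_{h-t}\chi\,dt. \tag{A.2}$$

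### A.1. Insensitivity to the Delay

**Lemma A.1.** Fix $T\in(0,1]$. Consider the total variation distance between the laws of $(S_N,z_N)$ under $\mathbb E^\tau_{x,z}$ and under $\mathbb E^0_{x,z}$. Let $\omega_T(h)$ be its supremum over all $x$, $z\in\mathcal A$, $\tau\le h$, and all regular models that satisfy $|b(x,\cdot)|\le M$ and Assumption 2 at $x$. Then $\omega_T(h)\to0$ as $h\to0$.

*Proof.* **Step 1: reduction to a limit.** Translate $x$ to $0$. Under any delay, $\mathbb P(|S_0|>h^{1/4})\le C\sqrt h$. By convexity of total variation, it suffices to compare undelayed rollouts from $0$ and from points $|y|\le h^{1/4}$.

Take any sequences $h_l\to0$, $z^l\in\mathcal A$ and admissible $(b^l,\sigma^l)$. Along a subsequence, $z^l\to z$ and $(b^l,\sigma^l)\to(b,\sigma)$ in $C^{p-1}_{\rm loc}$, uniformly in $a$. The limit is regular and satisfies Assumption 2 at $0$. It is enough to show that, for every sequence of starting points $y^l\to0$, the endpoint laws converge in total variation to a limit that does not depend on $(y^l)$.

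Let $s^l$ solve the $l$-th equation from $y^l$ with action $\alpha^l_t=\tanh(z^l+W_{h_l\lfloor t/h_l\rfloor})$. Let $s$ solve the limit equation from $0$ with action $\alpha_t=\tanh(z+W_t)$. With $T_l=h_l\lfloor T/h_l\rfloor$, put
$$G_l=(s^l_{T_l},\,z^l+W_{T_l}),\qquad G=(s_T,\,z+W_T).$$

We use Malliavin calculus with respect to $(B,W)$; see [19, Chapters 1–2]. For $v\le t$,
$$D_vs_t=(\sigma(s_v,\alpha_v),0)+\int_v^t(\nabla b\,D_vs+\partial_ab\,D_v\alpha)\,dt'+\sum_j\int_v^t(\nabla\sigma_jD_vs+\partial_a\sigma_jD_v\alpha)\,dB^j,$$
and likewise for $s^l$. The first two Malliavin derivatives of $\alpha^l_t$ are uniformly bounded. Moreover, $\alpha^l_t\to\alpha_t$, and $D_v\alpha^l_t\to D_v\alpha_t$ for $v\neq t$. The $a$-derivatives of the coefficients grow at most linearly in $s$, and their $s$-derivatives of positive order are bounded.

Apply the Burkholder and Gronwall inequalities to the state equation, to the displayed equation, and to its derivative. They show that $G_l$ and $G$ are bounded in $\mathbb D^{2,\varrho}$ for every $\varrho$. Applied to differences, together with dominated convergence, they give $G_l\to G$ in $\mathbb D^{1,2}$.

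**Step 2: the Malliavin matrix $\Gamma$ of $G$ is almost surely invertible.** The process $\bar s_t=(s_t,z+W_t)$ has Stratonovich drift $\bar X_0$, where $\bar X_j(s,z)=(X_j^{\tanh z}(s),0)$. Its diffusion fields $V$ are the $\bar X_j$ with $j\ge1$ and the $\partial_{z_i}$. If $J_t$ is its Jacobian, then $\Gamma=J_TQ_TJ_T^\top$, where
$$Q_t=\sum_V\int_0^t\big(J_v^{-1}V(\bar s_v)\big)\big(J_v^{-1}V(\bar s_v)\big)^\top dv .$$
By Blumenthal's law, the subspace $\bigcup_{t>0}\ker Q_t$ is almost surely deterministic. Let $\xi$ belong to it. We must show that $\xi=0$.

Let $\mathcal N$ be the set of continuous fields $Y$ such that, almost surely, $\xi\cdot J_t^{-1}Y(\bar s_t)=0$ for all small $t$. This set contains every $V$. It is closed under sums and under multiplication by continuous functions. For $Y\in C^2$, Itô's formula reads
$$d(J_t^{-1}Y)=J_t^{-1}\Big([\bar X_0,Y]+\tfrac12\sum_V[V,[V,Y]]\Big)dt+\sum_VJ_t^{-1}[V,Y]\,dB^V,$$
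where $B^V$ is the Brownian coordinate that drives $V$.

If $Y\in\mathcal N\cap C^2$, the quadratic variation of $\xi\cdot J_t^{-1}Y$ vanishes for small $t$, so $[V,Y]\in\mathcal N$. If $Y\in\mathcal N\cap C^3$, the same reasoning gives $[V,[V,Y]]\in\mathcal N$. The drift term then gives $[\bar X_0,Y]\in\mathcal N$.

Next we show that the action can be frozen. Suppose that $Y(s,a)$ is polynomial in $a$ and $C^3$ in $s$, and that its lift $\bar Y=(Y(s,\tanh z),0)$ lies in $\mathcal N$. Since $[\partial_{z_i},\bar Y]=(1-\tanh^2z_i)\overline{\partial_{a_i}Y}$, the lifts of all $a$-derivatives of $Y$ lie in $\mathcal N$. Taylor's formula about $a=\tanh z$ then shows that $(Y(\cdot,a'),0)\in\mathcal N$ for each fixed $a'$.

All the fields used below are $C^3$, because $p\ge q+5$. Freezing the action in $\bar X_j$ gives $X_j^{a}\in\mathcal N$ for $j\ge1$. Since $[\bar X_0,\partial_{z_i}]\in\mathcal N$, we also have $\overline{\partial_{a_i}X_0}\in\mathcal N$, and freezing gives $\partial_{a_i}X_0^{a}\in\mathcal N$ for all $a$. The differences $X_0^a-X_0^{a'}$ lie in the finite-dimensional span of these fields. Hence $\mathcal V_0\subset\mathcal N$.

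If $\mathcal V_i\subset\mathcal N$ and $i<q$, freezing the action in $[\bar X_j,Y]$ for $Y\in\mathcal V_i$ gives $\mathcal V_{i+1}\subset\mathcal N$. Evaluating at $t=0$, we find that $\xi$ is orthogonal to every $\partial_{z_i}$ and to $\mathcal V_q$ at $0$. Assumption 2 gives $\xi=0$.

**Step 3: convergence in total variation.** Let $\Gamma_l$ be the Malliavin matrix of $G_l$. For $\varepsilon>0$, put
$$\chi_l=\frac{\det\Gamma_l}{\det\Gamma_l+\varepsilon},\qquad U_l=\frac{\operatorname{adj}(\Gamma_l)\,DG_l}{\det\Gamma_l+\varepsilon}.$$
Let $f\in C_b^1$ with $|f|\le1$. The chain rule gives $\langle Df(G_l),U_{l,i}\rangle=\chi_l\,\partial_if(G_l)$. By Step 1, the Skorokhod integrals of the $U_{l,i}$ are bounded in $L^2$, uniformly in $l$. Duality therefore gives $|\mathbb E[\chi_l\nabla f(G_l)]|\le C_\varepsilon$.

Apply this bound to the translates of $f$. If $f_\delta$ is a mollification of $f$ at scale $\delta$, we obtain
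$$|\mathbb Ef(G_l)-\mathbb Ef_\delta(G_l)|\le C_\varepsilon\delta+2\,\mathbb E(1-\chi_l).$$
The analogous bound holds for $G$. Also, $|\mathbb Ef_\delta(G_l)-\mathbb Ef_\delta(G)|\le C\delta^{-1}\mathbb E|G_l-G|\to0$, and $\Gamma_l\to\Gamma$ in probability. Hence
$$\limsup_l\ \sup_f|\mathbb Ef(G_l)-\mathbb Ef(G)|\le2C_\varepsilon\delta+4\,\mathbb E\frac{\varepsilon}{\det\Gamma+\varepsilon}.$$
Let $\delta\to0$ and then $\varepsilon\to0$. By Step 2, the right side tends to zero. ∎

### A.2. Proof of Theorem 3.2

Translate $x$ to $0$. Put $\kappa=\sup|u(y,a)|/\langle y\rangle^\nu$, which we may assume finite. Write $\phi=\phi_0$ and
$$g=\mathcal L_u\phi,\qquad f=\mathcal L_e\phi,\qquad\psi=\mathcal L_{\tilde\theta}\phi .$$
By (3.1), we have $hf=(\tilde P_h-P_h)\phi$, $\ g(0,a)=u(0,a)$ and $f(0,a)=e(0,a)$.

In this proof, $O(t)$ denotes a function bounded by $Ct\kappa\langle y\rangle^{\nu+1}$, with $C$ independent of $h$ and $T$. The operators $P_t$, $t\le1$, preserve such bounds.

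**Step 1: two one-step relations.** Fix an action. The first two derivatives of $\psi$ are bounded by $C\langle y\rangle$, and hence so are those of $\tilde P_t\psi$. Therefore $\mathcal L_u\tilde P_t\psi=O(1)$. Since $\tilde P_t\phi=\phi+\int_0^t\tilde P_v\psi\,dv$, it follows that $\mathcal L_u\tilde P_t\phi=g+O(t)$.

Formula (A.2) with $\chi=\phi$ now gives
$$f=\frac1h\int_0^hP_\tau g\,d\tau+O(h). \tag{A.3}$$
With $\chi=\psi$, it gives $(\tilde P_h-P_h)\psi=O(h)$. By (A.1),
$$\mathcal L_\theta\tilde P_h\phi=\tilde P_h\psi-\mathcal L_u\tilde P_h\phi,\qquad \mathcal L_\theta P_h\phi=P_h(\psi-g).$$
Subtracting the second identity from the first, we obtain
$$h\,\mathcal L_\theta f=P_hg-g+O(h). \tag{A.4}$$
Neither remainder involves a derivative of $u$.

**Step 2: summation along the rollout.** The function $g(y,\cdot)$ is a polynomial of degree at most $2k$. By equivalence of norms on such polynomials, the second $z$-derivatives of $g(y,\tanh z)$ are $O(1)$. The increment $z_{j+1}-z_j$ is centered, has covariance $hI$, and is independent of $(S_{j+1},z_j)$. The moments of $S_{j+1}$ are bounded. Taylor's formula thus gives
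$$\big|\mathbb E^\tau_{0,z}[g(S_{j+1},a_{j+1})-g(S_{j+1},a_j)]\big|\le Ch\kappa .$$
Combine this with (A.4) and sum over $j<N$. For every delay $\tau$,
$$\Big|\mathbb E^\tau_{0,z}g(S_N,a_N)-P_\tau g(0,a_0)-h\sum_{j<N}\mathbb E^\tau_{0,z}\mathcal L_\theta f(S_j,a_j)\Big|\le CT\kappa. \tag{A.5}$$

**Step 3: comparison of delays.** Average (A.5) over $\tau\in[0,h]$, subtract the case $\tau=0$, and use (A.3) at $y=0$. This yields
$$\Big|u(0,a_0)-e(0,a_0)-h\sum_{j<N}\mathcal E_{0,z}\mathcal L_\theta f(S_j,a_j)\Big|\le CT\kappa+\big|\mathcal E_{0,z}\,g(S_N,a_N)\big| .$$
Under every delay, $g(S_N,a_N)$ has second moment at most $C\kappa^2$. By the Cauchy–Schwarz inequality, the last term is at most $C\kappa\,\omega_T(h)^{1/2}$.

Now apply $\Pi$, which maps $z\mapsto u(0,\tanh z)$ to $u(0,\cdot)$. We get
$$\sup_a|u(0,a)-\mathcal R_\theta e(0,a)|\le C\big(T+\omega_T(h)^{1/2}\big)\kappa .$$
Choose $T$ with $CT\le\eta/2$. Then, by Lemma A.1, choose $h_0\le T$ so that $C\omega_T(h)^{1/2}\le\eta/2$ for all $h\le h_0$. ∎

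### A.3. Proof of Theorem 3.3

(a) For $\theta\in\Theta$, formula (3.1) gives $|\mathcal L_\theta\mathcal L_e\phi_x(y)|\le C\|e\|_{C^2}\langle y-x\rangle$. Since $hN\le1$, it follows that $\|\mathcal R_\theta e\|\le C\|e\|_{C^2}$. Apply Theorem 3.2 with $\theta=\theta_*$ at every $x$. We obtain $\|u\|\le C\|e\|_{C^2}+\|u\|/8$, which proves the claim.

(b) Nearest points exist, because $\Theta_H$ is compact for locally uniform convergence and the distance is lower semicontinuous for that convergence. Apply Theorem 3.2 with $\theta=\theta_j$ and $\tilde\theta=\theta_*$. The point to be projected is within $\|\theta_j-\theta_*\|/8$ of $\theta_*$. Since $\theta_*\in\Theta_H$, projection at most doubles this distance. ∎

### A.4. Proof of Proposition 3.5

The values depend on $\sigma$ only through $\Sigma$, so we may drive both models with their symmetric square roots. These are Lipschitz in $s$, because a nonnegative matrix field with bounded second derivatives has a Lipschitz square root [20, Theorem 5.2.3]. They differ by at most $C\sqrt\varepsilon$.

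Use the same Brownian motion and the same control in both models. Gronwall's inequality gives
$$\mathbb E|s_t-\tilde s_t|^2\le e^{2\beta_0t}\big(|s_0-\tilde s_0|^2+C\varepsilon t\big).$$
The reward is $\gamma$-Hölder in $s$, and $\gamma\beta_0<\beta$. Integrate in time and take suprema over controls. This bounds both $\|\tilde V^*-V^*\|$ and $\|\tilde V_\delta^*-V^*_\delta\|$ by $C\varepsilon^{\gamma/2}$. The same estimate for a single model shows that $\tilde V^*_\delta$ is $\gamma$-Hölder, uniformly in $\delta$.

Let $\mathcal T V=\mathbb E\big[\int_0^\delta e^{-\beta t}r\,dt+e^{-\beta\delta}V(s_\delta)\big]$ be the one-step operator of $\tilde\pi_\delta$ under $\theta$. Let $\tilde{\mathcal T}$ be the same operator under $\tilde\theta$. Their fixed points are $V^{\tilde\pi_\delta}$ and $\tilde V^*_\delta$. The coupling gives $\|(\mathcal T-\tilde{\mathcal T})\tilde V^*_\delta\|\le C(\varepsilon\delta)^{\gamma/2}$. Since $\mathcal T$ contracts by the factor $e^{-\beta\delta}$,
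$$\|V^{\tilde\pi_\delta}-\tilde V_\delta^*\|\le C(\varepsilon\delta)^{\gamma/2}/\delta .$$
The triangle inequality completes the proof. ∎

### A.5. Proof of Theorem 4.1

Put $u=\tilde\theta-\theta$ and fix an action. For $t\in h\mathbb N$ we have $P_t=\tilde P_t$. Hence (A.1) gives
$$\mathcal L_uP_t\chi=P_t\mathcal L_u\chi. \tag{A.6}$$

Fix $x$ and such a $t\le1$. Put $c=\mathbb E[s_t\,|\,s_0=x]$ and take $\chi=\phi_c$, with $c$ held constant. Since $\sigma$ and the derivatives of the coefficients are bounded,
$$\|s_t-c\|_{L^2}+\|\nabla_xs_t-I\|_{L^4}+\|\nabla_x^2s_t\|_{L^2}\le C\sqrt t$$
uniformly in $x$. For the first term, compare $s_t$ with the noiseless trajectory from $x$.

By the chain rule, the first two derivatives of $P_t\phi_c$ at $x$ are within $C\sqrt t$ of those of $\phi_c$ at $c$. Therefore
$$|\mathcal L_uP_t\phi_c(x)-u(x)|\le C\sqrt t\,|u(x)|.$$
Fix a structural $t_0\le1/2$ with $C\sqrt{2t_0}\le1/2$. For $h\le t_0$, choose $t\in h\mathbb N\cap[t_0,2t_0]$. Then (A.6), (3.1) and the Cauchy–Schwarz inequality give a structural constant $C_1$ such that
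$$|u(x)|^2\le C_1P_t(|u|^2)(x)\qquad\text{for all }x. \tag{A.7}$$

Let $U(y)=(1+y\cdot\Lambda y)^\nu$. By (4.1), $\mathcal L_\theta U\le-c_1\nu U+C_\nu$, where $c_1>0$ does not depend on $\nu$. Thus $P_tU\le e^{-c_1\nu t_0}U+C_\nu$. Choose $\nu\ge1$, and then $R$, so that $C_1P_tU\le U/2$ on $\{|x|\ge R\}$. These choices do not depend on $h$, $a$ or $\tilde\theta$.

Since $u$ grows at most linearly, $\kappa^2=\sup_{y,a}|u|^2/U$ is finite. By (A.7), $|u|^2/U\le\kappa^2/2$ on $\{|x|\ge R\}$.

On $\{|x|\le R\}$, both drifts are bounded by $M(1+R)$. By compactness, Assumption 2 holds there with some $\lambda_R>0$. Apply Theorem 3.2 with these constants and with $e=0$. For $h$ below a threshold depending on $\eta$, it gives $|u(x,a)|\le\eta\,C'\kappa$ on this ball, where $C'$ depends only on $R,\nu,\Lambda$.

Take $\eta=1/(2C')$. Since $U\ge1$, the two regions together give $\kappa^2\le\kappa^2/2$. Hence $u=0$. ∎

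### A.6. Proof of Lemma 5.1

Let $z$ be uniform on $\mathcal A$. The sum in Definition 3.1 contributes to $K_\ell*\mathcal R_\theta e$ a signed mixture, of bounded total mass, of the terms
$$\mathbb E\Big[\Pi(a,z)\int K_\ell(s-x)\,(\mathcal L_\theta\mathcal L_e\phi_x)(\Psi(x),a_j)\,dx\Big]. \tag{A.8}$$
Here $\Psi$ is the stochastic flow $x\mapsto S_j$ for a given $j$ and a given delay.

Conditionally on $(z,W)$, this flow has deterministic periodic coefficients with five bounded derivatives, and it runs for a time at most $2$. It is therefore a diffeomorphism that commutes with integer translations. The $C^3$ norms of $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ have conditional moments of every order, with structural bounds [18, Chapter 4].

By (3.1),
$$(\mathcal L_\theta\mathcal L_e\phi_x)(y,a')=\sum_{|\alpha|\le2}c_\alpha(y,y-x,a')\,\partial^\alpha e(y,a'),$$
where $c_\alpha$ is affine in $y-x$ and linear in $\theta(y,a')$. Substitute $y=\Psi(x)$ in (A.8) and integrate by parts. The inner integral becomes $\int\zeta(y)e(y,a_j)\,dy$, where
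$$\zeta(y)=\sum_{|\alpha|\le2}(-\partial_y)^\alpha\Big[K_\ell(s-\Psi^{-1}y)\,c_\alpha(y,y-\Psi^{-1}y,a_j)\,|\det\nabla\Psi^{-1}(y)|\Big].$$

The support of $\zeta$ projects injectively to the torus, so we regard $\zeta$ as a function there. There is a random variable $\Xi$, with bounded conditional moments, such that
$$|\zeta|\le\Xi\ell^{-d-2},\qquad |\nabla_s\zeta|\le\Xi\ell^{-d-3},\qquad |\operatorname{supp}\zeta|\le\Xi\ell^d .$$

The density of $z+W_{jh}$ is bounded and has Gaussian tails, uniformly for $jh\le1$. The Jacobian of $\tanh^{-1}$ grows only exponentially in that variable. Hence $a_j$ has a uniformly bounded density $\varpi_j$ with respect to the uniform law on $\mathcal A$. The weight that represents (A.8) is
$$w(y,a')=\varpi_j(a')\,\mathbb E\big[\Pi(a,z)\zeta(y)\,\big|\,a_j=a'\big].$$
It satisfies the two pointwise bounds of the lemma, and $\int|w|\,d\mu\le C\ell^{-2}$.

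The term $e(x,\tanh z)$ is handled in the same way, with $\Psi=\mathrm{id}$ and no integration by parts. These bounds pass to the mixture. The $L^2$ bound follows by multiplying the $L^\infty$ and $L^1$ bounds. ∎

### A.7. Proof of Theorem 5.2

Condition on the earlier batches, and put $u_j=\theta_*-\theta_j$. By Lemma 5.1,
$$v_j=\theta_j+K_\ell*\mathcal R_{\theta_j}\big(F(\theta_*)-F(\theta_j)\big)+\xi_j,$$
where $\xi_j$ is a centered empirical mean. The derivative bounds give $\|K_\ell*u_j-u_j\|\le C\ell^p$. Theorem 3.2 and the factor two lost in the projection then give
$$\|u_{j+1}\|\le\tfrac14\|u_j\|+C\ell^p+2\|\xi_j\|. \tag{A.9}$$

Since $b$ and $\sigma$ are bounded, $\Delta^i/\sqrt h$ is sub-Gaussian given $(s^i,a^i)$, with a structural constant. So for $l\ge2$, the $l$-th conditional moment of $Y^i-F(\theta_j)(s^i,a^i)$ is at most $l!\,(C/\sqrt h)^l$. By Lemma 5.1, each summand of $\xi_j(s,a)$ satisfies Bernstein's moment condition, with variance $C\ell^{-d-4}/h$ and scale $C\ell^{-d-2}/\sqrt h$.

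The expected Lipschitz constant of $\xi_j$ is at most $C\ell^{-d-3}h^{-1/2}$, which is bounded by a power of $n$. Thus a grid of $n^C$ points approximates $\|\xi_j\|$ to within $C\ell^p$ in expectation. Bernstein's inequality and a union bound over the grid yield
$$\mathbb E\|\xi_j\|\le C\ell^p+\frac C{\sqrt h}\bigg(\sqrt{\frac{\ell^{-d-4}\log n}{2^j}}+\frac{\ell^{-d-2}\log n}{2^j}\bigg)\le C\,2^{J-j}\ell^p .$$
The last step uses $\ell^{2p+d+4}=\log n/(nh)\le1$ and $n<2^{J+1}$.

Iterating (A.9), we conclude that
$$\mathbb E\|u_J\|\le C4^{-J}+C\ell^p\sum_{j<J}4^{-(J-j)}2^{J-j}\le C\ell^p .$$
∎

### A.8. Proof of Theorem 5.3

Take $\Sigma=I$ and drifts that do not depend on $a$. Let $\psi\neq0$ be a smooth divergence-free field with compact support in $(0,1)^d$. Such a field exists because $d\ge2$. Put $L=\lceil(n/\log n)^{1/(2p+d+4)}\rceil$ and $\ell=1/L$. For $\iota\in\{0,\dots,L-1\}^d$, let $u_\iota$ be the periodic extension of
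$$\varepsilon\,\ell^p(\Delta\psi)(s/\ell-\iota),$$
where $\Delta$ is the Laplacian.

For a small fixed $\varepsilon$, these drifts and the zero drift define models in $\Theta_H^{\rm per}$. They are pairwise separated by $c\varepsilon\ell^p$. Fix one of them, $u=u_\iota$. Its Fourier coefficients, indexed by $\omega\in2\pi\mathbb Z^d$, satisfy
$$\hat u_0=0,\qquad\omega\cdot\hat u_\omega=0,\qquad\sum_{\omega\ne0}|\omega|^{-4}|\hat u_\omega|^2\le C\varepsilon^2\ell^{2p+d+4}.$$

We work under the zero drift. The likelihood ratio of one observation is $\mathbb E[Z_h\,|\,s_0,s_h]$, where $Z$ is the Girsanov exponential of $u$. Write
$$Z_h-1=\int_0^hu(s_t)\cdot dB_t+\int_0^h(Z_t-1)\,u(s_t)\cdot dB_t .$$

For the second integral, note that $\|Z_t-1\|_{L^{2d}}\le C\ell^p$ and that $s_t$ is uniform modulo $\mathbb Z^d$. Itô's isometry and Hölder's inequality bound its second moment by $C\varepsilon^2\ell^{4p+d-1}$. This is at most $C\varepsilon^2\ell^{2p+d+4}$.

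For the first integral, use that the components of $B$ parallel and orthogonal to $\omega$ are independent. Given $s_0=x$ and $s_h-s_0=v$, the mode $\omega$ therefore has conditional mean
$$e^{i\omega\cdot x}\,\frac{\hat u_\omega\cdot v}{h}\int_0^he^{it\omega\cdot v/h}\,e^{-|\omega|^2t(h-t)/(2h)}\,dt .$$
The time integral has modulus at most $8|\omega|^{-2}$. By Parseval's identity in $x$, the conditional mean of the first integral has second moment at most $64h^{-1}\sum_{\omega\neq0}|\omega|^{-4}|\hat u_\omega|^2$.

The $\chi^2$ divergence of one observation is thus at most $C_h\varepsilon^2\ell^{2p+d+4}$. Hence the Kullback–Leibler divergence of the whole sample is at most $C_h\varepsilon^2\log n$. For small $\varepsilon$ and large $n$, this is below $\frac1{16}\log L^d$.

Under such a bound for $L^d$ alternatives, the minimax risk is at least a constant multiple of their pairwise separation [21, Theorem 2.5]. The risk is therefore at least $c\ell^p$. ∎

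## References

1. Y. Zhu, Y. P. Zhang, H. Zhang. Optimal-PhiBE: A PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208.
2. Y. Zhu. PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.
3. Y. Zheng et al. Beyond Bellman: High-order generator regression for continuous-time policy evaluation. arXiv:2604.18972.
4. C. Yao, Y. P. Zhang, L. Yang, Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.
5. C. Yao, Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725.
6. H. Zhou, J. Li, J. Zhang. Finite sample analyses for continuous-time linear systems: System identification and online control. *NeurIPS* 38, 2025.
7. L. P. Hansen, J. A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.
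8. E. Gobet, M. Hoffmann, M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2004.
9. R. Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.
10. V. Isakov. Inverse parabolic problems with the final overdetermination. *Comm. Pure Appl. Math.* 44, 1991.
11. Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. *IEEE CDC*, 2022.
12. Y. Iguchi, A. Beskos, M. Graham. Parameter inference for degenerate diffusion processes. arXiv:2307.16485.
13. L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
14. H. J. Sussmann, V. Jurdjevic. Controllability of nonlinear systems. *J. Differential Equations* 12, 1972.
15. J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
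16. V. Bally, L. Caramellino, G. Poly. Regularization lemmas and convergence in total variation. arXiv:1907.12328.
17. N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
18. H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.
19. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
20. D. W. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
21. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
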